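# Minimum Number of Control Updates for Event-Triggered Prescribed-Time Consensus Tracking with a Relative Dwell Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** How often must a follower change its input in order to meet a prescribed deadline? We study this question for leader-following chains of $n\ge2$ integrators with an unknown lower-triangular Lipschitz nonlinearity, noise-free measurements and piecewise-constant inputs. Consider controllers that hold each input for at least a fixed fraction of the remaining time. The least worst-case number of updates made until a fraction $\tau$ of the horizon remains is $\log_p\ln(e/\tau)+O(1)$. For event-triggered control, $p>1$ solves $\sum_{l=1}^d p^{\lceil l/2\rceil}=d+1$. Here $d=n-1$ if only the tracking error must converge, and $d=n$ if the input must also stay bounded and $n$ is even. For bounded inputs and odd $n$, we bound $p$ from both sides. For the best update schedule fixed in advance, $\lceil l/2\rceil$ is replaced by $l$. Event-triggering therefore saves a factor that tends to two as $n$ grows. The upper bounds are attained by output feedback with an unknown growth rate, and the observer and the controller are designed independently. The lower bounds hold even under full state measurement. Without the restriction on holding times, bounded-input controllers still need order $\ln\ln(1/\tau)$ updates.

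## 1. Introduction

Event-triggered control is meant to reduce the number of times an actuator is updated. Prescribed-time control (Song et al., 2017) pulls in the opposite direction, because its feedback becomes faster as the deadline $t_f$ approaches. The two have been combined for multi-agent systems (MASs). In particular, Chen, Ye and Wen (2026) give an event-triggered consensus-tracking scheme built on parametric Lyapunov equations (PLEs), with independently chosen observer and controller gains. Their work continues the prescribed-time separation principle of Holloway and Krstić (2019) and the PLE designs of Zhou and Shi (2021).

The saving in such a scheme is supported by an argument against Zeno behavior and by event counts from simulations. Neither says how many updates the task requires. A holding time proportional to $t_f-t$, for instance, only bounds the count by $O(\ln(1/\tau))$, where $\tau=1-t/t_f$. Known limitations of prescribed-time control concern other resources, such as noise tolerance (Aldana-López et al., 2023) and accumulated gain (Abdel Aal et al., 2026). The closest work is that of Haimovich et al. (2022). They study a perturbed scalar system under zero-order hold, note that finitely many samples cannot give exact arrival under uncertainty, and design the sampling for a given terminal accuracy. To our knowledge, the optimal count for event-triggered control of higher-order systems has not been determined.

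Two difficulties arise. The first concerns the design. An error made during one holding interval has $n$ components, and one update cannot remove all of them. If the intervals shrink rapidly, an error that was small on its own time scale is large by the time its last component is removed. Corrections for several intervals must therefore overlap.

The second concerns the lower bound. An event-triggered controller chooses its update instants after seeing the perturbation, and it can speed up whenever the perturbation pauses. A worst-case nonlinearity must act in every interval and defeat every later choice of instants.

We treat both difficulties by writing the tracking error as a list of moments. An update then becomes a point mass. A clock leaves only its weight free, whereas an event trigger also frees its position. This is the difference between interpolatory and Gauss quadrature (Gautschi, 2004), and it explains the factor two. The contributions are as follows.

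*i)* For controllers with a relative dwell time (Definition 2), we determine the minimum number of event-triggered updates up to an additive constant. This covers every $n\ge2$ when the input is unconstrained, and every even $n$ when it must be bounded.

*ii)* We do the same for time-triggered updates, for every $n\ge2$. The coefficients of $\ln\ln(1/\tau)$ are $n^2/4+O(n)$ for events and $n^2/2+O(n)$ for clocks. This is a worst-case, finite-horizon counterpart of the comparison by Åström and Bernhardsson (2002).

*iii)* We establish a separation principle that preserves these counts. The followers use outputs only and know neither the nonlinearity nor its growth rate.

*iv)* Without any dwell-time condition, we show that infinitely many updates are unavoidable in the worst case, and that bounded inputs still force a double-logarithmic count.

*Notations:* $|\cdot|$ is the Euclidean norm. $\mathcal P_n$ is the space of real polynomials $q(s)=\sum_{l=0}^n q_ls^l$, and $\delta_r(q)=q(r)$. For $\rho>0$, $x\in\mathbb R^n$ and a linear functional $\mu$ on $\mathcal P_n$, set
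$$\|x\|_\rho=\max_j\frac{|x_j|}{\rho^{n+1-j}},\qquad \|q\|_\rho=\sum_l|q_l|\rho^l,\qquad \|\mu\|_\rho=\max_{0\le l\le n}\frac{|\mu(s^l)|}{\rho^l}.$$
The polynomial norm is submultiplicative. Moreover, $|\mu(q)|\le\|\mu\|_\rho\|q\|_\rho$, and $\|\mu\|_r\le(\rho/r)^n\|\mu\|_\rho$ for $r\le\rho$. The letters $c,C$ denote positive constants that may change from line to line.

## 2. Preliminaries

### 2.1 Properties of PLEs and of interpolation

Let $\mathbf A$ be the $n\times n$ upper shift matrix, $\mathbf B=[0,\dots,0,1]^\top$ and $\mathbf C=[1,0,\dots,0]$.

**Lemma 1** (see Chen et al., 2026, Lemma 3). *For $\varrho>0$, the PLE*
$$\mathbf{AQ}+\mathbf{QA}^\top-\mathbf{QC}^\top\mathbf{CQ}=-\varrho\mathbf Q\tag{1}$$
*has a unique positive definite solution. With $\mathbf L=\operatorname{diag}\{\varrho^{n-1},\dots,\varrho,1\}$, it satisfies*
$$\mathbf Q(\varrho)=\varrho^{2n-1}\mathbf L^{-1}\mathbf Q(1)\mathbf L^{-1},\qquad \frac{d\mathbf Q}{d\varrho}\ge\frac{\mathbf Q}{n\varrho}.\tag{2}$$

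**Lemma 2.** *Let $\iota\in\{0,1\}$ and $\rho\ge\xi_1\ge\dots\ge\xi_{n+1}>0$. Suppose that each value occurs at most twice and that distinct values differ by a factor of at least $2$. Let $q\in\mathcal P_n$ satisfy $|q(\xi)|\le\xi^\iota$ at every node and $|q'(\xi)|\le\xi^{\iota-1}$ at every double node. Then*
$$\|q\|_\rho\le 8^{n+1}\rho^n/(\xi_1\cdots\xi_{n-\iota}).$$

**Proof.** We claim that the divided differences satisfy
$$|q[\xi_a,\dots,\xi_b]|\le 4^{b-a}\Big/\prod_{l=a}^{b-1-\iota}\xi_l,\qquad b>a.$$
For $b=a+1$, the left side is at most $4\xi_a^{\iota-1}$, as required. For $b\ge a+2$, we have $\xi_a-\xi_b\ge\xi_a/2$. By induction, both differences of the preceding order are at most $4^{b-a-1}/\prod_{l=a+1}^{b-1-\iota}\xi_l$, and the claim follows.

In Newton's interpolation formula, the term of degree $b\ge1$ thus has norm at most $8^b\rho^\iota\prod_{l=1}^{b-\iota}(\rho/\xi_l)$. The constant term is at most $\rho^\iota$. Since $\rho/\xi_l\ge1$, summation gives the bound. $\square$

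### 2.2 System model

The MAS has a leader, with index $0$ and $u_0=0$, and $N$ followers:
$$\dot{\mathbf x}_i=\mathbf A\mathbf x_i+\mathbf Bu_i+f(t,\mathbf x_i),\qquad y_i=\mathbf C\mathbf x_i,\qquad \mathbf x_i\in\mathbb R^n,\quad n\ge2.\tag{3}$$

**Assumption 1.** The function $f$ is unknown and measurable in $t$, and $f(\cdot,0)$ is bounded. For some growth rate $\theta>0$,
$$|f_j(t,x)-f_j(t,z)|\le\theta\sum_{l\le j}|x_l-z_l|,\qquad j=1,\dots,n.$$

Rescaling time, the states and the inputs changes only $\theta$, so we take $t_f=1$ and $\tau=1-t$. Fix a follower $i$, and write $x=\mathbf x_i-\mathbf x_0$ and $u=u_i$. Then
$$\dot x=\mathbf Ax+\mathbf Bu+g,\qquad \|g\|_\tau\le n\theta\|x\|_\tau,\tag{4}$$
where $g=f(t,\mathbf x_i)-f(t,\mathbf x_0)$.

### 2.3 Graph theory and control objective

Let $a_{ij}>0$ if follower $i$ receives data from agent $j$, and $a_{ij}=0$ otherwise.

**Assumption 2.** The communication graph has a directed spanning tree rooted at the leader.

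A *controller* is a deterministic causal rule that produces instants $0=t_0<t_1<\cdots$, finitely many in each compact subset of $[0,1)$, and holds $u$ constant between them. A general controller is called *event-triggered*. It is *time-triggered* if the instants are fixed in advance. Both kinds may measure and compute continuously. Let $\mathcal N(t)$ be the number of updates in $(0,t]$.

**Definition 1.** A controller solves *Problem $n-1$* if $x(t)\to0$ as $t\to1$. It solves *Problem $n$* if, in addition, $u$ is bounded on $[0,1)$. We write $d\in\{n-1,n\}$ for the index of the problem and put $\iota=n-d$.

**Definition 2.** A controller has *relative dwell time* $\kappa\in(0,1)$ if, for every admissible $f$,
$$t_{k+1}-t_k\ge\kappa(1-t_k)\qquad\text{for all }k.$$

Equivalently, it has a positive minimum inter-event time in the stretched time $\ln(1/\tau)$. Theorem 3 shows that no such minimum is possible in the original time.

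Define $p_{\rm E}(d)$ and $p_{\rm T}(d)$ as the unique roots $p>1$ of
$$\sum_{l=1}^dp^{\sigma_l}=d+1,\qquad 
\sigma_l=\begin{cases}\lceil l/2\rceil&\text{for }p_{\rm E}\text{ (event-triggered)},\\ l&\text{for }p_{\rm T}\text{ (time-triggered)}.\end{cases}\tag{5}$$

### 2.4 Moment representation

For a solution of $\dot x=\mathbf Ax+\mathbf Bu+g$, define
$$\mu_t(q)=u(t)\,q(\tau)+\sum_{j=1}^nx_j(t)\,q^{(n+1-j)}(\tau),\qquad q\in\mathcal P_n.\tag{6}$$

**Lemma 3.** *The quantities $\|\mu_t\|_\tau$ and $\max\{|u|,\|x\|_\tau\}$ are equivalent, with constants depending only on $n$. Between updates,*
$$\frac{d}{dt}\mu_t(q)=\sum_{j=1}^ng_j\,q^{(n+1-j)}(\tau).$$
*An update from $u^-$ to $u^+$ adds $(u^+-u^-)\delta_\tau$ to $\mu_t$.*

**Proof.** Scaling $s$ by $\tau$ reduces the first statement to the equivalence of two norms on $\mathbb R^{n+1}$. In the derivative of (6), the terms containing $x$ and $u$ cancel, because $\dot\tau=-1$ and $q^{(n+1)}=0$. The last statement is immediate. $\square$

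## 3. Prescribed-time consensus tracking with sparse updates via a separation principle

### 3.1 Hybrid observer design

Let $\varrho=\gamma_o/\tau$, where
$$\gamma_o>2d+3-1/n.\tag{7}$$
For $d=n-1$, this is exactly the admissible observer range of Chen et al. (2026).

**Distributed observer.** We apply their distributed observer to the leader's output. With $\varepsilon_0=y_0$, let
$$\sum_{j=0}^Na_{ij}(\dot\varepsilon_i-\dot\varepsilon_j)=-\frac\varrho2\sum_{j=0}^Na_{ij}(\varepsilon_i-\varepsilon_j).\tag{8}$$
As in their scheme, neighbors exchange $\varepsilon_j$ and $\dot\varepsilon_j$ continuously. The follower block of the Laplacian is nonsingular by Assumption 2. Hence $\zeta=\varepsilon_i-y_0$ satisfies $\zeta(t)=\zeta(0)\tau^{\gamma_o/2}$.

**Local observer.** The tracking error is estimated directly, without a model of $f$:
$$\dot{\hat x}=\mathbf A\hat x+\mathbf Bu+w,\qquad w=\tfrac12\mathbf Q(\varrho)\mathbf C^\top(y_i-\varepsilon_i-\mathbf C\hat x),\qquad \hat x(0)=0.\tag{9}$$
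Put $\tilde x=x-\hat x$ and $R=|x(0)|+|\zeta(0)|$. Let $X(t)$ and $W(t)$ be the suprema over $[0,t]$ of $\tau^\iota\|x\|_\tau$ and $\tau^\iota\|w\|_\tau$, respectively. The follower can measure $W$.

**Lemma 4.** *For any input, and with $C$ depending only on $n$, $d$ and $\gamma_o$,*
$$\tau^{\iota-1}\|\tilde x(t)\|_\tau+W(t)\le C\,(R+\theta X(t)).\tag{10}$$

**Proof.** We have
$$\dot{\tilde x}=(\mathbf A-\tfrac12\mathbf{QC}^\top\mathbf C)\tilde x+g+\tfrac12\mathbf{QC}^\top\zeta.$$
By (2), $\|\mathbf{QC}^\top\|_\tau\le C\tau^{-n-1}$. Since $\gamma_o\ge2d+2$, it follows that $\tau^\iota\|\mathbf{QC}^\top\zeta\|_\tau\le CR$.

The function $E=\tau^\iota\varrho^{n+1/2}(\tilde x^\top\mathbf Q^{-1}\tilde x)^{1/2}$ is equivalent to $\tau^\iota\|\tilde x\|_\tau$. From (1), (2) and (4),
$$\dot E\le-\frac\nu\tau E+C(R+\theta X),\qquad \nu=\iota+\tfrac12\Big(\gamma_o-2n-1+\frac1n\Big).$$
Condition (7) says that $\nu>1$. Therefore
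$$E(t)\le\tau^\nu E(0)+C(R+\theta X(t))\int_\tau^1(\tau/r)^\nu dr\le C\tau(R+\theta X(t)).$$
Finally, $w=\frac12\mathbf{QC}^\top(\tilde x_1-\zeta)$ gives the bound on $W$. $\square$

### 3.2 Event-triggered output-feedback controller

In this subsection, all constants depend only on $n$ and $d$. Let $p$ and $\sigma_l$ be as in (5), with $\sigma_l$ defined for all $l\le n+1$. Put
$$\omega(r)=\frac1{\ln(e/r)},\qquad \psi(r)=r^{-\iota}\omega(r).$$
For $\rho\in(0,1]$, define the nominal nodes by $r_0=\rho/2$ and
$$r_{j+1}=r_j/8\quad(j\le n),\qquad r_{j+1}=\min\{r_j/8,\ r_j^p/\omega(r_j)\}\quad(j>n).$$

**Lemma 5.** *Uniformly in $\rho$ and $j$,*
$$\frac{r_j^{d+1}}{\prod_{l=1}^dr_{j+\sigma_l}}\le C\omega(r_j),\qquad \omega(r_j)\le C\omega(r_{j+1}),\tag{11}$$
$$\sum_{k\ge j}\omega(r_k)\le C\omega(r_j),\qquad \ln(e/r_j)\ge cp^j.\tag{12}$$

**Proof.** Since $r^{p-1}/\omega(r)$ is bounded on $(0,1]$, we always have $r_{j+1}\ge cr_j^p/\omega(r_j)$. As $\omega\le1$, induction gives $r_{j+l}\ge cr_j^{p^l}/\omega(r_j)$ for $1\le l\le n+1$. Together with (5), this proves (11).

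Let $\Lambda_j=\ln(e/r_j)$. This sequence is increasing, $\Lambda_j\ge1+j\ln8$, and
$$\Lambda_{j+1}\ge p\Lambda_j-(p-1)-\ln\Lambda_j\qquad(j>n).$$
Hence $\Lambda_{j+1}\ge\frac{1+p}2\Lambda_j$ beyond an index independent of $\rho$, which proves the first part of (12). It also makes $\sum_j(1+\ln\Lambda_j)/\Lambda_j$ uniformly bounded. The products of the ratios $\Lambda_{j+1}/(p\Lambda_j)$ are therefore bounded below, which proves the second part. $\square$

Let $\hat\mu_t$ be the functional (6) for the observer (9), so that $w$ takes the place of $g$. The controller works in *epochs*. An epoch starts at a time-to-go $\rho$ with a threshold $S$ such that
$$\|\hat\mu\|_\rho\le S\psi(\rho),\qquad W<S.\tag{13}$$

Within an epoch, the controller keeps a *plan* $(\tau_j,v_j)_{j\ge0}$: the input is set to $v_j$ when the time-to-go reaches $\tau_j$. Let $v_{-1}$ be the input at the start of the epoch, and let $a_j=v_{j-1}-v_j$. The *defect* of the plan is the functional
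$$\Delta(q)=\hat\mu_t(q-q(0))-\sum_{j\text{ pending}}a_j\,(q(\tau_j)-q(0)).\tag{14}$$
Note that $\Delta(1)=0$. By Lemma 3, executing a planned update does not change $\Delta$. The following rules use constants $K,K',\Gamma\ge2$, which are fixed in Lemma 6.

**(a) Initial plan.** Start from $\tau_j=r_j$ and $v_j=(-1)^jKS\psi(r_j)$. Write the defect of this plan as $\sum_{j=0}^n\alpha_j\delta_{r_j}$, and put $\alpha_{n+1}=0$. For $0\le j\le n+1$, add
$$\alpha_j+K'KS\psi(\rho)z_j,\qquad z_j=\prod_{0\le l\le n+1,\ l\ne j}(8^{-j}-8^{-l})^{-1},$$
to $a_j$. The $z_j$ are divided-difference weights, so $\sum_jz_j\delta_{r_j}=0$ on $\mathcal P_n$. The new plan thus has zero defect. The increments sum to zero, so only $v_0,\dots,v_n$ change.

**(b) Correction.** At time-to-go $2r_k$, $k\ge1$, read the current defect $\Delta$. Consider the $n+1$ nodes $\tau_{k-1+\sigma_l}$, $l=1,\dots,n+1$, counted with multiplicity. Let $H_j$ and $G_j$ be the Hermite basis polynomials dual to $q(\tau_j)$ and, at double nodes, to $q'(\tau_j)$. Deform these entries of the plan over a unit interval of an auxiliary parameter by
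$$a_j'=\Delta(H_j),\qquad a_j\tau_j'=\Delta(G_j)\ \text{ at double nodes},\qquad \tau_j'=0\ \text{ at simple nodes}.\tag{15}$$
Here $\Delta$ is frozen, and $H_j,G_j$ refer to the moving nodes. Along (15), the derivative of $\sum_ja_j\delta_{\tau_j}$ is $\Delta$, so the new defect is zero. Since $\Delta(1)=0$, the later levels $v_j$ do not change.

**(c) Start and restart.** Keep $u=0$ until the first time-to-go $\rho\in\{1,\frac12,\frac14,\dots\}$ at which $W>0$. Start the first epoch there, with $S=2W+\|\hat\mu\|_\rho/\psi(\rho)$. Whenever $W$ reaches $S$, discard the pending updates and start a new epoch with threshold $\Gamma S$.

The *time-triggered version* uses a single epoch, with $\rho=1$ and the initial plan $\tau_j=r_j$, $v_j=0$. It applies only rule (b). All of its nodes are simple, so they never move.

**Lemma 6.** *For suitable $K,K',\Gamma$, the rules are well defined and $r_j/2\le\tau_j\le3r_j/2$. As long as the solution exists, both versions satisfy*
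$$\|\hat\mu_t\|_\tau\le C\,W(t)\,\psi(\tau).\tag{16}$$

**Proof.** We first treat one epoch of the event-triggered version, assuming (13).

**Step 1: the initial plan.** Before the increments are added, (11) and (13) give $|a_j|\le CKS\psi(r_j)$ for all $j$. The alternating signs give $|a_j|\ge KS\psi(r_j)$ for $j\ge1$. By (12), the defect satisfies $\|\Delta\|_\rho\le CKS\psi(\rho)$.

The ratios $r_j/\rho$ are fixed for $j\le n+1$, so $|\alpha_j|\le CKS\psi(\rho)$. All $z_j$ are nonzero. We can therefore fix $K'$, independently of $K$, such that the initial plan satisfies
$$KS\psi(r_j)\le|a_j|\le CKS\psi(r_j),\qquad |v_j|\le CKS\psi(r_j)\qquad(j\ge0).\tag{17}$$

**Step 2: the corrections.** Suppose that the defect is zero at time-to-go $2r_{k-1}$. For $l\ge1$, Lemma 3 gives
$$|\dot\Delta(s^l)|\le C\|w\|_\tau\tau^l\le CS\tau^{l-\iota}.$$
Hence, until the next correction,
$$\|\Delta\|_{2r_{k-1}}\le CSr_{k-1}^{1-\iota}.\tag{18}$$

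While $\tau_j\in[r_j/2,3r_j/2]$ for all $j$, consecutive nodes have ratio at most $3/8$. We may then apply Lemma 2 to $\tau_j^\iota H_j$ and $\tau_j^{\iota-1}G_j$, with radius $2r_{k-1}$. Using (18) and (11), we obtain
$$|a_j'|+|a_j|\frac{|\tau_j'|}{\tau_j}\le\frac{CS}{r_j^\iota}\,\frac{r_{k-1}^{d+1}}{\prod_{l=1}^dr_{k-1+\sigma_l}}\le C_1S\psi(r_j),\tag{19}$$
where $C_1\ge1$ does not depend on $K$.

Take $K=8(n+1)C_1$. Each index takes part in at most $n+1$ corrections. The total change of $a_j$ is therefore at most $KS\psi(r_j)/8$, and the total change of $\ln\tau_j$ is at most $1/4$. Thus the solution of (15) stays in a compact subset of the region where (19) holds and the amplitudes at double nodes are nonzero. It exists on the whole unit interval, and induction on $k$ applies. The upper bounds in (17) persist, because each correction changes $v_j$ by a sum of at most $n+1$ increments of size $O(S\psi(r_j))$.

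**Step 3: the bound within an epoch.** Let $2r_k\le\tau\le2r_{k-1}$. By (14),
$$\|\hat\mu_t\|_\tau\le|u|+\sum_{j\text{ pending}}|a_j|\frac{\tau_j}\tau+\|\Delta\|_\tau.$$
The input is $v_{k-2}$ or $v_{k-1}$, so $|u|\le CS\psi(\tau)$ by (11), (13) and (17). Pending nodes satisfy $\tau_j\le\tau$, so the sum is at most $CS\psi(\tau)$ by (12). Finally, (18) and (11) give
$$\|\Delta\|_\tau\le CS\,\frac{r_{k-1}^{d+1}}{\tau^n}\le CS\tau^{-\iota}\frac{r_{k-1}^{d+1}}{r_k^d}\le CS\psi(\tau).$$
Hence $\|\hat\mu_t\|_\tau\le\Gamma S\psi(\tau)$ for a constant $\Gamma\ge2$. We use this constant in rule (c), so (13) holds again at each restart.

**Step 4: comparison of $S$ with $W$.** If the first epoch starts at $\rho<1$, then $w$ and $\hat x$ vanish down to time-to-go $2\rho$. Until that epoch starts, Lemma 3 therefore gives
$$\|\hat\mu_t\|_\tau\le C\tau^{1-\iota}W(t)\le CW(t)\psi(\tau).$$
So $S\le CW$ in the first epoch. The same is true if $\rho=1$, because $\hat\mu_0=0$. At every restart, the new threshold equals $\Gamma W$. This proves (16).

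In the time-triggered version, (15) is linear and no lower bound on $|a_j|$ is needed. Steps 2 and 3 apply with $W(t)$ in place of $S$. $\square$

### 3.3 Consensus tracking

**Theorem 1** *(A separation principle with a double-logarithmic number of updates).* Let Assumptions 1 and 2 hold, let $d\in\{n-1,n\}$, and choose any $\gamma_o$ satisfying (7). Apply the observers (8) and (9) with the event-triggered controller and $p=p_{\rm E}(d)$, or with its time-triggered version and $p=p_{\rm T}(d)$. Then the following hold for every follower.

*i)* Problem $d$ is solved. For some $M=M(n,d,\gamma_o,\theta)$,
$$|x_j(t)|\le MR\,\tau^{d+1-j}\omega(\tau),\qquad |u(t)|\le MR\,\tau^{d-n}\omega(\tau).\tag{20}$$

*ii)* The controller has relative dwell time $1/4$.

*iii)* There are constants $N_0$ and $c_0>0$, depending on the trajectory, such that
$$\mathcal N(t)\le\log_p\ln(e/\tau)+N_0,$$
and $|y_i-y_0|\le\exp(-c_0p^k)$ on $[t_k,1)$ for all large $k$.

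The controller does not depend on $\gamma_o$, and the observer does not depend on the triggering rule. Neither uses $f$ or $\theta$.

**Proof.** We prove convergence first and then count the updates.

**Part 1.** Lemmas 3, 4 and 6, together with $\tau\le\omega(\tau)$, give
$$\tau^\iota\max\{|u(t)|,\|x(t)\|_\tau\}\le C_2\,\omega(\tau)\,(R+\theta X(t)).\tag{21}$$
Choose $\tau_*>0$ with $C_2\theta\omega(\tau_*)\le1/2$.

While $\tau\ge\tau_*$, we have $X(t)\le\tau_*^{-n}\sup_{[0,t]}|x|$. Then (21) bounds $|u(t)|$ by a constant multiple of $R+\sup_{[0,t]}|x|$. Gronwall's inequality, applied to (4), bounds $X$ by a constant multiple of $R$ on this interval.

For $\tau\le\tau_*$, (21) gives
$$X(t)\le X(1-\tau_*)+C_2R+\tfrac12X(t).$$
Thus $X$, and by (10) also $W$, is bounded by a constant multiple of $R$. Each restart multiplies $S$ by $\Gamma$, so there are finitely many restarts, and the solution exists on $[0,1)$. Now (21) implies (20).

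**Part 2.** Within an epoch, $\tau_{j+1}\le\frac38\tau_j$. An epoch that starts at $\rho$ makes its first update at a time-to-go of at most $\frac34\rho$. This proves *ii)*.

If no epoch starts, there are no updates. Otherwise, the epochs before the last one contain finitely many updates. In the last one, $\tau_j\le2e\exp(-cp^j)$ by (12). This gives the bound on $\mathcal N$ and, with (20), the bound on $y_i-y_0=x_1$. $\square$

**Remark 1.** For $d=n-1$, the input may be unbounded, but its integral is finite, since $\sum_j|v_j|\tau_j\le CS\sum_j\omega(r_j)$. For $d=n$, the input tends to zero. The restart rule is the usual device of raising a threshold until it exceeds an unknown bound.

## 4. From achievability to optimality

In this section, the leader starts at $\mathbf x_0(0)=0$, and we fix a follower with $\mathbf x_i(0)\ne0$. The controller may know $\theta$ and measure the full states of all agents. We use only the nonlinearities
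$$f(t,x)=[\lambda(t)|x_1|,0,\dots,0]^\top,\qquad 0\le\lambda(t)\le\theta.\tag{22}$$
They satisfy Assumption 1 and leave the leader at the origin. We construct $\lambda$ one holding interval at a time. Since the controller is deterministic and causal, the result is a fixed function of time that reproduces the constructed trajectory.

From now on, $\tau_k=1-t_k$, and $u_k$ is the input on $[t_k,t_{k+1})$. Constants may depend on the controller and on the trajectory, but not on $k$ or $t$.

### 4.1 Lower bounds under a relative dwell time

For odd $n$, let $\bar p(n)>1$ solve
$$\sum_{l=1}^n p^{\min\{\lceil l/2\rceil,\lfloor n/2\rfloor\}}=n+1.$$
This equation differs from the one for $p_{\rm E}(n)$ only in its last exponent.

**Theorem 2** *(Optimality of the update counts).* Let $n\ge2$ and $\theta>0$. Suppose that a controller has a relative dwell time and solves Problem $d$ for every $f$ with growth rate $\theta$. Then, for some $f$ of the form (22) with $\lambda$ piecewise constant on $[0,1)$,
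$$\mathcal N(t)\ge\log_p\ln(e/\tau)-C,\qquad \sup_{[t_k,t_{k+1}]}|y_i-y_0|\ge\exp(-Cp^k)\tag{23}$$
for all $t$ and $k$. Here $p=p_{\rm E}(d)$, except that $p=\bar p(n)$ when $d=n$ is odd. If the controller is time-triggered, then (23) holds with $p=p_{\rm T}(d)$ in all cases.

**Proof.** Put $m=\lfloor n/2\rfloor$ in the event-triggered case and $m=n$ in the time-triggered case. Let $\bar\sigma_l=\min\{\sigma_l,m\}$. Then $\bar\sigma_n=m$, and the stated $p$ solves $\sum_{l\le d}p^{\bar\sigma_l}=d+1$. Define
$$U_k=\max\{|u_k|,\|x(t_k)\|_{\tau_k}\},\qquad L_k=\ln(1/\tau_k).$$

**Part 1: construction of the nonlinearity.**

**Step 1: the available perturbations.** Suppose that $\lambda$ is defined up to $t_k$ and that $x(t_k)\ne0$. Take $\lambda$ constant on $J_k=[t_k,t_k+\kappa\tau_k)$, where no further update can occur. Set it to zero from the end of $J_k$ until the next update. Its effect after $J_k$ is to shift $x_1$ by
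$$b_k=\int_{J_k}\lambda|x_1|\,dt.$$

Let $Y$ be the polynomial that $x_1$ would follow with $\lambda=0$. Equivalence of norms on $\mathcal P_n$ gives $\int_{J_k}|Y|\ge cU_k\tau_k^{n+1}$. Also, $|x_1-Y|\le b_k$ on $J_k$. The choice $\lambda=\theta$ therefore yields $b_k\ge\theta(\int_{J_k}|Y|-b_k)$. By continuity, every value
$$b_k\in[0,\beta_k],\qquad \beta_k=c_1U_k\tau_k^{n+1},$$
can be realized, where $c_1=c_1(n,\kappa,\theta)>0$. For any of these choices, $b_k\le\theta\sup_{J_k}|x_1|$, and so
$$\sup_{J_k}|x_1|\ge cU_k\tau_k^n.\tag{24}$$

At most one value of $b_k$ lets the held input bring $x$ to zero at a time in $[t_k+\kappa\tau_k,1]$. Indeed, if $u_k\ne0$, the equation $x_n=0$ fixes that time, and $x_1=0$ then fixes $b_k$. If $u_k=0$, the origin is an equilibrium and cannot be reached. We exclude this value. The controller must then update again, and $x(t_{k+1})\ne0$.

**Step 2: comparison of two futures.** Fix the history up to and including update $k$, and let $1\le j\le m$. A *continuation* is any outcome up to update $k+j$ that results from some choices of $b_k,\dots,b_{k+j-1}$. Associate with it the number
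$$Z=U_{k+j}\Pi_{k,j}+\sum_{h=1}^{j-1}b_{k+h},\qquad \Pi_{k,j}=\prod_{l=1}^n\tau_{k+\min\{\bar\sigma_l,j\}}.$$

In the event-triggered case, its *type* is $(j;\nu_1,\dots,\nu_j)$, where the integers $\nu_h\ge1$ satisfy $2^{-\nu_h}<\tau_{k+h}\le2^{1-\nu_h}$. In the time-triggered case, the instants are fixed, so we use one type for each $j$ and set $\nu_h=1$.

Take two continuations of the same type, and mark the second by primes. In the event-triggered and time-triggered cases, respectively, let
$$q(s)=s^{n-2j}\prod_{h=1}^j(s-\tau_{k+h})(s-\tau'_{k+h}),\qquad q(s)=s^{n-j}\prod_{h=1}^j(s-\tau_{k+h}).$$
This polynomial is monic of degree $n$ and vanishes at the update nodes of both continuations. By Lemma 3, those updates do not affect $\mu_t(q)$. Hence
$$\mu_{t_{k+j}}(q)=\mu_{t_k}(q)+n!\sum_{h=0}^{j-1}b_{k+h}.$$
Since $\tau'_{k+h}\le2\tau_{k+h}$, we have $\|q\|_{\tau_{k+j}}\le3^n\Pi_{k,j}$. The left side is therefore at most $CU_{k+j}\Pi_{k,j}$ in absolute value.

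The same identity and bound hold for the primed continuation, with the same $\mu_{t_k}(q)$. Subtracting gives
$$|b_k-b_k'|\le C_3(Z+Z'),\qquad C_3=C_3(n).\tag{25}$$

**Step 3: choice of $b_k$.** Call a value $b_k$ *bad* for a type if it has a continuation of that type with
$$Z\le\eta\beta_k/(\nu_1\cdots\nu_j)^2.$$
By (25), the values that are bad for one type lie in an interval of length $2C_3\eta\beta_k/(\nu_1\cdots\nu_j)^2$. Since $\sum_\nu\nu^{-2}<\infty$, these lengths sum to at most $\beta_k/2$ for a small enough $\eta=\eta(n)$.

Choose $b_k\in[0,\beta_k]$ that is bad for no type and is not the value excluded in Step 1. Repeating this choice for every $k$ defines $\lambda$. Along the resulting trajectory,
$$\beta_k\le D_{k+j}\Big(U_{k+j}\Pi_{k,j}+\sum_{h=1}^{j-1}\beta_{k+h}\Big)\qquad(k\ge0,\ 1\le j\le m).\tag{26}$$
Here $D_k=C(1+L_k)^{2m}$ in the event-triggered case, and $D_k=C$ in the time-triggered case.

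**Part 2: growth of $L_k$.**

**Step 1: a one-step inequality.** Fix $k$. Apply (26) at the indices $k'=k+m-1,\dots,k$, each time with $j=k+m-k'$. Since $\Pi_{k',k+m-k'}\le\Pi_{k,m}$, downward induction yields
$$c_1U_k\tau_k^{n+1}=\beta_k\le(1+D_{k+m})^m\,U_{k+m}\prod_{l=1}^n\tau_{k+\bar\sigma_l}.\tag{27}$$

Next, $U_k\tau_k^\iota$ is bounded. For $d=n$, the input is bounded and $x(1^-)=0$. Integrating backward from $t=1$, with Gronwall's inequality for $x_1$, gives $|x_j|\le C\tau^{n+1-j}$. For $d=n-1$, the component $x_n$ is bounded. The same integration gives $|x_j|\le C\tau^{n-j}$, and $\kappa\tau_k|u_k|\le2\sup|x_n|$.

Thus $V_k=-\ln(U_k\tau_k^\iota)$ is bounded below. Using $\bar\sigma_n=m$, the logarithm of (27) gives
$$V_{k+m}-V_k\le(d+1)L_k-\sum_{l=1}^dL_{k+\bar\sigma_l}+C\ln(2+L_{k+\bar\sigma_d}).\tag{28}$$
For the last term, note that $\bar\sigma_d=m$ in the event-triggered case, while $D_k$ is constant in the other case.

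**Step 2: summation.** Let $\Sigma_k=L_0+\dots+L_k$. The dwell time gives $L_k\ge ck$, and so $\Sigma_k\ge ck^2$. Summing (28) from $0$ to $k\ge1$, we get
$$\sum_{j=1}^mV_{k+j}+\sum_{l=1}^d\Sigma_{k+\bar\sigma_l}\le(d+1)\Sigma_k+C\,\Sigma_{k+\bar\sigma_d}^{2/3}.\tag{29}$$
Since $V_k$ is bounded below, this implies $\Sigma_{k+\bar\sigma_d}\le C\Sigma_k$.

Put $\chi_k=\Sigma_k/p^k$ and $\pi_l=p^{\bar\sigma_l}/(d+1)$, so that $\sum_{l\le d}\pi_l=1$. Then (29) gives
$$\sum_{l=1}^d\pi_l\chi_{k+\bar\sigma_l}\le\chi_k+Cp^{-k/3}\chi_k^{2/3}.$$
Define
$$\Phi_k=\sum_{l=1}^d\pi_l\sum_{h=0}^{\bar\sigma_l-1}\chi_{k+h}\ \ge\ \chi_k.$$
It satisfies
$$\Phi_{k+1}-\Phi_k=\sum_{l=1}^d\pi_l\chi_{k+\bar\sigma_l}-\chi_k\le Cp^{-k/3}(1+\Phi_k).$$
The coefficients on the right are summable, so $\Phi_k$ is bounded. Hence $L_k\le Cp^k$, which is the first bound in (23). By (29), also $V_k\le Cp^k$, and (24) gives the second bound. $\square$

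**Remark 2.** Theorems 1 and 2 match up to an additive constant, except for event-triggered control with bounded input and odd $n$. In the matching cases, they also show that keeping the output error below $\epsilon$ takes $\log_p\ln(1/\epsilon)+O(1)$ updates in the worst case. Thus $p$ is an order of convergence per update. Orders given by roots of such equations are familiar from iterative methods with memory (Traub, 1964).

**Remark 3.** Equation (5) can be written as $\sum_l(p^{\sigma_l}-1)=1$. Let $T=\sum_{l\le d}\sigma_l$. The inequalities $z\le e^z-1\le ze^z$ give
$$T\le1/\ln p\le Te^{d/T}.$$
For clocks, $T=d(d+1)/2$. For events, $T=\lfloor(d+1)^2/4\rfloor$, and for $\bar p$ it is one less. The coefficients of $\ln\ln(1/\tau)$ are therefore $n^2/2+O(n)$ and $n^2/4+O(n)$, respectively. Their ratio tends to two in every case, including odd $n$.

### 4.2 Controllers without a dwell time

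**Theorem 3** *(Updates must accumulate at the deadline).* Let $n\ge2$ and $\theta>0$. Suppose that a controller achieves $x(1^-)=0$ for every $f$ with growth rate $\theta$. Then it makes infinitely many updates for some $f$ of the form (22). If it also keeps the input bounded for every such $f$, then, for this nonlinearity,
$$\mathcal N(t)\ge\log_{n+1}\ln(e/\tau)-C.$$

**Proof.** Suppose that $\ell_k=\min\{1,|x(t_k)|\}>0$, and put
$$h=\frac{\ell_k}{2(1+\theta)(1+|u_k|)}.$$
While $u_k$ is held, $|x|\ge\ell_k/2$ on $[t_k,t_k+h]$ for any $\lambda$. If $t_k+h\ge1$, take $\lambda=0$ until the next update.

Otherwise, consider two options: $\lambda=0$ or $\lambda=\theta$ on $[t_k,t_k+h]$, followed by $\lambda=0$. Let $\bar x$ be the trajectory for the first option, with $u_k$ held until time $1$. After $t_k+h$, the second trajectory differs from $\bar x$ only by a constant $b$ in the first component. The argument of Step 1 in Part 1 above gives $b\ge c\ell_kh^n$.

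Suppose that the two trajectories have norm at most $\epsilon$ at times $t,t'\in[t_k+h,1]$, respectively. Since $n\ge2$, they share the affine component $\bar x_n$. Hence $|\bar x_n|\le\epsilon$ between $t$ and $t'$. Successive integration gives $|\bar x_1(t')|\le n\epsilon$, and so $b\le(n+1)\epsilon$.

One of the options therefore keeps $|x|\ge\min\{\ell_k/2,\ b/(n+2)\}$ for as long as $u_k$ is held. Use that option until the next update. In all cases another update must occur, and
$$\ell_{k+1}\ge c\,\ell_k^{n+1}/(1+|u_k|)^n.$$
This proves the first statement. If $u$ is bounded, then $\ell_k\ge\exp(-C(n+1)^k)$, while $|x(t_k)|\le C\tau_k$. The second statement follows. $\square$

**Remark 4.** When $f$ is unknown, exclusion of Zeno behavior can thus only mean that updates do not accumulate before $t_f$. Feeding forward $f(t,\varepsilon_i)$ from a leader-state estimate, as in Chen et al. (2026), does not avoid this. For (22), that term vanishes when the leader and its estimates start at the origin.

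## 5. Numerical examples

Table 1 lists the roots of (5) and the resulting coefficients of $\ln\ln(1/\tau)$.

**Table 1.** Orders and update coefficients.

| $d$ | $p_{\rm E}$ | $p_{\rm T}$ | $1/\ln p_{\rm E}$ | $1/\ln p_{\rm T}$ | Ratio |
|---|---|---|---|---|---|
| 1 | 2 | 2 | 1.44 | 1.44 | 1.00 |
| 2 | 1.5 | 1.3028 | 2.47 | 3.78 | 1.53 |
| 3 | 1.2361 | 1.1509 | 4.72 | 7.11 | 1.51 |
| 4 | 1.1583 | 1.0913 | 6.80 | 11.45 | 1.68 |
| 5 | 1.1049 | 1.0614 | 10.03 | 16.78 | 1.67 |
| 6 | 1.0791 | 1.0442 | 13.14 | 23.11 | 1.76 |

For bounded input and odd $n$, the event-triggered coefficient is only bracketed. It lies between $1/\ln\bar p$ and $1/\ln p_{\rm E}$, which are approximately $3.48$ and $4.72$ for $n=3$, and $8.85$ and $10.03$ for $n=5$.

Consider the case $n=2$, which includes single-link manipulators. With bounded input, the optimal order is $3/2$ for events and $(\sqrt{13}-1)/2$ for clocks. Rule (b) then has a closed form. In the notation of Section 3.2, let
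$$m_l=\big(a_k\delta_{\tau_k}+a_{k+1}\delta_{\tau_{k+1}}+\Delta\big)\big((s-\tau_{k+1})^l\big),\qquad l=0,1,2.$$
The corrected plan is
$$\tau_k\leftarrow\tau_{k+1}+\frac{m_2}{m_1},\qquad a_k\leftarrow\frac{m_1^2}{m_2},\qquad a_{k+1}\leftarrow m_0-\frac{m_1^2}{m_2}.$$
This is a Gauss–Radau rule with one fixed and one free node. If the input bound is dropped, both orders equal $2$. For second-order agents with a relative dwell time, event-triggering thus improves the order only when the input must stay bounded.

## 6. Conclusion

This paper determined how many input updates prescribed-time consensus tracking requires under an unknown triangular Lipschitz nonlinearity. With a relative dwell time, the count is double-logarithmic and its base is an explicit algebraic number. Output feedback attains it with independently designed observer and controller, and event-triggering saves a factor that tends to two with the system order.

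The exact base remains open for event-triggered control with bounded input and odd order, and for controllers without a relative dwell time. The results are asymptotic, assume exact measurements, and count input updates rather than transmissions. We have not optimized the design constants or simulated the controller.
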